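# Membership Profile Estimation in Edge-Flipped Networks with Undisclosed Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The PriME method of Chakraborty, Chatterjee and Nandy estimates the membership profiles of a degree corrected mixed membership model from an edge-flipped network. It attains a rate $\mathrm{err}_n$, up to logarithms, and it needs the exact privacy budget. We determine what remains possible when the budget is withheld. We assume a fixed number of balanced communities, each with a pure node, degree parameters of a common order, and bounded budgets. Let $h$ be a lower bound on the normalized distance from the all-ones vector to the column space of the edge probability matrix. For $h$ below a small constant, the minimax risk is, up to constant factors,
$$\min\Big\{1,\ \mathrm{err}_n\sqrt{\log n}+\frac{\mathrm{err}_n}{\sqrt n\,h^2}+\frac{\mathrm{err}_n^3}{\sqrt n\,h^4}\Big\}.$$
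A polynomial time estimator that knows only the number of communities attains this rate. We also let each node have its own secret budget. If the lower-numbered endpoint flips each pair, as in PriME, two budgets already rule out uniform consistency. If a random endpoint flips it and the budgets are bounded away from zero, the rate above persists up to a factor $\sqrt{\log n}$.

## 1 Introduction

A network can be released privately by flipping each entry of its adjacency matrix at random. When the network is sparse, almost all released edges are spurious, and the analyst must subtract their contribution very precisely. This requires the flip probability. In this paper we ask whether it can be learned from the single released network, accurately enough to recover the communities.

We use the degree corrected mixed membership model [6]. The entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\Omega_{ij}$, where
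$$\Omega=\Theta\Pi B\Pi^\top\Theta .$$
Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ holds the degree parameters and $B\in\mathbb R^{K\times K}$ is the connectivity matrix. The rows $\pi_i$ of $\Pi$ are probability vectors, called membership profiles. Node $i$ is *pure* if $\pi_i$ is a standard basis vector. The loss is
$$\mathcal L(\widehat\Pi,\Pi)=\min_{T}\frac1n\sum_{i=1}^n\|T\widehat\pi_i-\pi_i\|_1,$$
where $T$ ranges over permutation matrices.

The symmetric edge-flip mechanism with budget $\varepsilon$ flips each $A_{ij}$, $i<j$, independently with probability $p=1/(1+e^\varepsilon)$. Call the resulting symmetric matrix $Y$. Then
$$\mathbb E Y_{ij}=p+(1-2p)\Omega_{ij}.$$
The edge density of $Y$ estimates $p$, but its bias is as large as the signal.

### 1.1 Related literature and contributions

Mixed membership estimation without privacy is studied in [6, 7]. Chakraborty, Chatterjee and Nandy [2] treat the edge-private problem. For degrees of a common order, they prove a lower bound of order $\mathrm{err}_n$, defined in (1) below, and an upper bound of order $\mathrm{err}_n\log n$. Their procedure centers $Y$ using $p$. The analyses of edge-flipped block models [5] and random dot product graphs [12] also use a known budget.

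Section 2.1 of [2] raises the problem of an analyst who does not know the privatizing protocol. It notes that consistency may fail and leaves minimax bounds open. We solve the case in which the protocol is known to be edge flipping but its budget is unknown. The closest work we know is by Chang, Kolaczyk and Yao [3]. Without a model for the true network, they show that one noisy copy with unknown error rates does not allow consistent estimation of subgraph densities, and they use replicates instead.

Under the assumptions of Section 2.1, we prove the following.

1. We find the minimax risk for $\Pi$ with an unknown budget, up to constants (Theorems 2.1 and 3.1).
2. We find the optimal accuracy for $p$ from one network, when the quantities $\mathrm{err}_n$ and $\psi_n$ in (1) are small (Theorems 2.1 and 3.2).
3. We show that the effect of secret personal budgets depends on which endpoint flips each pair (Theorems 4.1 and 4.2).

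Several ingredients are classical. Estimating a coefficient by forcing an instrumented matrix to lose rank goes back to Anderson and Rubin [1]. Projecting rows on a subspace learned from other rows is McSherry's device [8]. The balance equations in Section 4 are those of Rank Centrality [9]. The lower bound uses Stein's integration by parts, and its $\sqrt{\log n}$ term uses the usual argument for the maximum of many means.

### 1.2 Paper organization

Section 2 states the problem and the lower bound. Section 3 gives the estimator and its risk. Section 4 treats personal budgets. The appendices contain the proofs.

### 1.3 Notation

The symbols $\|\cdot\|$, $\sigma_k$, $\mathrm{col}$ and $(\cdot)^+$ denote the Euclidean or spectral norm, the $k$th largest singular value, the column space and the pseudoinverse. We write $\mathbf 1$ for an all-ones vector and $e_k$ for a standard basis vector. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed numbers $K,\varepsilon_0,c_1$ below. All statements are for sufficiently large $n$.

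## 2 The Price of an Undisclosed Budget

### 2.1 Problem statement

Fix $K\ge2$, $\varepsilon_0>0$ and a constant $c_1\ge4$ that is large enough in terms of $K$. The following may depend on $n$: a degree scale $\vartheta\in(0,c_1^{-2}]$, a signal strength $\beta\in(0,1]$, a budget scale $\varepsilon_n\in(0,\varepsilon_0]$, and $h\in[0,1]$.

**Definition 2.1.** The class $\mathcal Q(h)$ consists of all $(\theta,\Pi,B)$ such that:

- **(A1)** $\vartheta/c_1\le\theta_i\le c_1\vartheta$ for all $i$.
- **(A2)** $B$ is symmetric, has unit diagonal and entries in $[1/c_1,c_1]$, and $\|B^{-1}\|\le c_1/\beta$.
- **(A3)** $\Pi^\top\Pi\succeq(n/c_1)I$, and every community has a pure node.
- **(A4)** $\mathrm{dist}(\mathbf 1,\mathrm{col}(\Theta\Pi))\ge h\sqrt n$.

These conditions give $\Omega_{ij}\le1/4$. Conditions (A1)–(A3) are standard, although (A1) excludes the severe heterogeneity allowed in [2]. Condition (A4) is empty when $h=0$. The distance in it vanishes exactly when $1/\theta_i$ is a linear function of $\pi_i$, so it measures degree variation that memberships do not explain.

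The analyst sees $Y$. The triple $(\theta,\Pi,B)$ and the budget $\varepsilon\in[\varepsilon_n,2\varepsilon_n]$ are unknown. The minimax risk is
$$\mathcal R(h)=\inf_{\widehat\Pi}\ \sup_{(\theta,\Pi,B)\in\mathcal Q(h)}\ \sup_{\varepsilon\in[\varepsilon_n,2\varepsilon_n]}\mathbb E\,\mathcal L(\widehat\Pi,\Pi).$$
Unlike in [2], the supremum includes $\theta$. Put $\kappa=\vartheta^2\tanh(\varepsilon_n/2)$ and
$$\mathrm{err}_n=\frac1{\sqrt n\,\kappa\beta},\qquad g=\frac{h^2}{h+\mathrm{err}_n},\qquad \psi_n=\frac1{n\kappa\beta g^2}\asymp\frac{\mathrm{err}_n}{\sqrt n\,h^2}+\frac{\mathrm{err}_n^3}{\sqrt n\,h^4},\tag{1}$$
with $\psi_n=\infty$ if $h=0$. Up to constants, $\mathrm{err}_n$ is the rate parameter of [2]. It is at least $n^{-1/2}$.

### 2.2 Minimax lower bound

**Theorem 2.1.** There is a constant $h_0>0$ such that, for all $h\in[0,h_0]$,
$$\mathcal R(h)\ge c\min\{1,\ \mathrm{err}_n\sqrt{\log n}+\psi_n\}.$$
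Moreover, for every estimator $\widehat p$ there are parameters in the same range for which, with probability at least $1/4$,
$$|\widehat p-p|\ge c\min\{\kappa\beta,\ 1/(ng^2)\}.$$

The proof moves part of the constant background into the low-rank signal. When $\mathbf 1\in\mathrm{col}(\Theta\Pi)$, this can be done exactly. Otherwise it leaves a rank-one residue of relative size $h^2$. An analyst who knew the direction of the residue could detect it from single edges, which explains the $h^{-2}$ term. When $h<\mathrm{err}_n$, the direction is itself hidden. Two integrations by parts then bound the power of any test by its sensitivity to paths of length three, which gives the $h^{-4}$ term. The details are in Appendix A.

## 3 Optimal Estimation without the Budget

### 3.1 The estimator

Let $Z_{ij}=1-2Y_{ij}$ for $i\ne j$, and $Z_{ii}=0$. Then $\mathbb EZ_{ij}=(1-2p)(1-2\Omega_{ij})$. Subtracting the correct constant from an off-diagonal block of $\mathbb EZ$ therefore leaves rank $K$. A wrong constant creates an extra singular value, but it may lie far below the noise level $\sqrt n$. We expose it by compressing the block to constant dimension, using independent data.

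In the algorithm, $Z_{rs}$ is the submatrix with rows in $I_r$ and columns in $I_s$. The weights $w^\circ\in\mathbb R^{I_1}$ and $w\in\mathbb R^n$ are all ones until Section 4.

**Algorithm 1.** Input: $Z$ and $K$.

1. Assign the nodes independently and uniformly to four sets $I_1,\dots,I_4$.
2. For $r\in\{1,4\}$, subtract the row means from $Z_{r3}$ and take the top $K$ right singular vectors. Let $V_r$ be an orthonormal basis for the span of these vectors and $\mathbf 1$.
3. For $r\in\{1,2\}$, let $L_r$ be an orthonormal basis for the span of $\mathbf 1$ and the columns of $Z_{3r}^\top V_4$.
4. Choose $\widehat q\in\{0,\frac1n,\dots,1\}$ to minimize $\sigma_{K+1}\big(L_1^\top(Z_{12}-q\,w^\circ\mathbf 1^\top)L_2\big)$. Set $\widehat p=(1-\widehat q)/2$.
5. Set $M=\widehat q\,\mathbf 1\mathbf 1^\top-\mathrm{diag}(w)^{-1}Z$. Let $\widehat X$ have rows $M_{i,I_3}V_rV_r^\top$, with $r=1$ for $i\in I_4$ and $r=4$ otherwise.
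6. Let $\widehat\Xi$ hold the top $K$ left singular vectors of $\widehat X$. Set $\widehat S=\widehat\Xi\widehat\Xi^\top M\widehat\Xi\widehat\Xi^\top$.
7. Apply the successive projection algorithm [4] to the points $\widehat\Xi_{i*}/(\widehat S\mathbf 1)_i$, obtaining indices $i_1,\dots,i_K$.
8. Expand $\widehat\Xi_{i*}$ in the basis $\{\widehat\Xi_{i_k*}/\widehat S_{i_ki_k}^{1/2}\}_{k\le K}$. Set negative coefficients to zero and normalize to obtain $\widehat\pi_i$.

If an operation is undefined, output uniform profiles.

### 3.2 Analysis of the estimation risk

**Theorem 3.1.** For all $(\theta,\Pi,B)\in\mathcal Q(h)$ and $\varepsilon\in[\varepsilon_n,2\varepsilon_n]$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal L(\widehat\Pi,\Pi)\le C\min\{1,\ \mathrm{err}_n\sqrt{\log n}+\psi_n\}.$$

**Remark 3.1.** For $h\le h_0$, Theorems 2.1 and 3.1 show that $\mathcal R(h)\to0$ if and only if
$$\mathrm{err}_n\sqrt{\log n}\to0\qquad\text{and}\qquad h\gg \mathrm{err}_n^{3/4}\,n^{-1/8}.$$
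With a known budget, the minimax risk has order $\min\{1,\mathrm{err}_n\sqrt{\log n}\}$, by Section A.4 and Lemma B.4. So withholding the budget costs only a constant factor whenever $h\ge n^{-1/8}$.

The main step is the following bound for the flip probability.

**Theorem 3.2.** In the setting of Theorem 3.1, suppose that $\mathrm{err}_n\le c$ and $1\le t\le c/\psi_n$. With probability at least $1-Ce^{-t^2}-Ce^{-cnh^2}$,
$$|\widehat p-p|\le \frac{Ct}{ng^2}\asymp\frac{t}{nh^2}\Big(1+\frac{\mathrm{err}_n^2}{h^2}\Big).$$

Both theorems are proved in Appendix B.

## 4 Secret Personal Budgets

A privacy preference can itself be sensitive. Suppose now that node $i$ has an unknown budget $\varepsilon^{(i)}\in[\varepsilon_n,2\varepsilon_n]$. Each pair is flipped by one endpoint, using that endpoint's budget. In the mechanism of [2], the pair $i<j$ is assigned to node $i$.

**Theorem 4.1.** Suppose the lower-numbered endpoint flips each pair. There are two triples in $\mathcal Q(h_0)$, each with an assignment of at most two distinct budgets, that give $Y$ the same law and satisfy $\mathcal L(\Pi,\Pi')\ge c$.

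The obstruction disappears if an independent public fair coin picks the endpoint for each pair. In that case, let $Z_{ij}=2(1-2Y_{ij})$ if $i$ flips $\{i,j\}$, and let $Z_{ij}=0$ otherwise. For a node set $I\supseteq I_1$, take a nonzero solution of the balance equations
$$\omega_i\sum_{j\in I}Z_{ij}=\sum_{j\in I}\omega_jZ_{ji},\qquad i\in I.\tag{2}$$
Rescale $(1/\omega_i)_{i\in I}$ to have mean one over $I_1$. Let $w^\circ$ be the result for $I=I_1$, and $w$ the result for $I=[n]$.

**Theorem 4.2.** Suppose a random endpoint flips each pair, and $\varepsilon_n\ge1/c_1$. For every triple in $\mathcal Q(h)$ and all personal budgets in $[\varepsilon_n,2\varepsilon_n]$, Algorithm 1 with these weights satisfies
$$\mathbb E\,\mathcal L(\widehat\Pi,\Pi)\le C\min\{1,\ (\mathrm{err}_n+\psi_n)\sqrt{\log n}\}.$$

With equal budgets the coins are independent of $Y$, so Theorem 2.1 still applies. Hence, for $h\le h_0$, this bound is optimal up to a factor $\sqrt{\log n}$.

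## 5 Discussion

On the class studied here, a common privacy budget can be withheld at no cost in rate, provided that a polynomially small amount of degree variation is unexplained by memberships. Without a condition of this kind, no estimator is uniformly consistent. Randomizing the endpoint leaves the law of $Y$ unchanged under a common budget, and it makes secret personal budgets tractable.

We have not treated growing $K$, severely heterogeneous degrees, or general adversarial perturbations. For personal budgets, the factor $\sqrt{\log n}$ and the case $\varepsilon_n\to0$ remain open.

## Appendix A. Proofs of Theorems 2.1 and 4.1

### A.1 Construction of least favorable configurations

Let $c_0\le1/4$ be a small constant depending only on $K$. Set
$$b=c_0\beta,\qquad B=(1-b)\mathbf 1\mathbf 1^\top+bI,\qquad v=e_1-e_2,\qquad \ell=\mathbf 1+v/2 .$$
Then $Bv=bv$, $\ell^\top v=1$, and
$$B^{-1}\ell=\frac{\mathbf 1}{K-(K-1)b}+\frac v{2b},\qquad m:=\ell^\top B^{-1}\ell\le\frac1b .$$
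For $\eta\in[0,c_0]$, define $X\in\mathbb R^{n\times K}$ with three kinds of rows.

- A nonempty set $\mathcal A$ of at most $n/2$ nodes has $x_i=e_1$.
- For each $k\ge2$, one node has $x_i=e_k/\ell_k$.
- The remaining *bulk* nodes are divided as evenly as possible into $K$ types. A node of type $k$ has $x_i=z_k-\eta u_iv$, where $z_k=(e_k+\mathbf 1)/\ell^\top(e_k+\mathbf 1)$ and $u_i\in[-1,1]$.

Take $\theta_i=\vartheta\|x_i\|_1$, $\pi_i=x_i/\|x_i\|_1$ and budget $\varepsilon_n$. Off the diagonal, $Y$ has mean
$$Q=p\mathbf 1\mathbf 1^\top+\kappa XBX^\top .$$
The residual $\rho=\mathbf 1-X\ell$ equals $-1/2$ on $\mathcal A$, zero on the other pure nodes, and $\eta u_i$ on the bulk.

Call $u$ *regular* if, within each type, the average of $(1,u_i)^\top(1,u_i)$ is at least $I/4$. Independent uniform $u_i$ are regular with probability $1-o(1)$. For regular $u$, the bulk rows alone give, for $y\in\mathbb R^K$ and $y_0\in\mathbb R$,
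$$\|Xy+y_0\mathbf 1\|^2\gtrsim n\big(\|y+y_0\ell\|^2+\eta^2(v^\top y)^2\big).$$
The map $(y,y_0)\mapsto(y+y_0\ell,\,v^\top y)$ is invertible. Therefore
$$\mathrm{dist}(\mathbf 1,\mathrm{col}X)\ge\sigma_{K+1}([X,\mathbf 1])\gtrsim\eta\sqrt n.\tag{3}$$

### A.2 Separation of the configurations

Let $\chi(\Pi)$ be the average of $\max_k\pi_{ik}$ over bulk nodes of type 1. It does not depend on the labeling of communities, and $|\chi(\widehat\Pi)-\chi(\Pi)|\lesssim\mathcal L(\widehat\Pi,\Pi)$.

**Lemma A.1.** Let $|\delta|\le c_0$, $0\le s\le8b|\delta|$ and $\|\widetilde x-e_1-\delta v\|\le8b|\delta|$. Put $\widetilde B=B+s\ell\ell^\top$. Form $\widetilde X$ from $X$ by moving each bulk row by at most $8\eta|\delta|$ and replacing all rows in $\mathcal A$ by $\widetilde x$. If $\delta>0$ and $\widetilde x=e_1+\delta v$, one may instead replace just one row in $\mathcal A$.

Then $\widetilde X\widetilde B\widetilde X^\top=X'B'X'^\top$, where the rows of $X'$ are nonnegative with $\|x_i'\|_1\asymp1$. The matrix $B'$ and the profiles $\pi_i'=x_i'/\|x_i'\|_1$ satisfy (A2) and (A3). Moreover, $\chi(\Pi)-\chi(\Pi')$ has the sign of $\delta$ and magnitude at least $c|\delta|$.

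*Proof.* All constants in this proof depend only on $K$. Let $T$ have rows $\widetilde x,e_2,\dots,e_K$, each rescaled to have unit $\widetilde B$-norm. Since $\mathbf 1^\top v=0$, we have $\widetilde x^\top\widetilde B\widetilde x=1+O(b|\delta|)$. Hence
$$T=I+\delta e_1v^\top+O(b|\delta|).$$
Set $X'=\widetilde XT^{-1}$ and $B'=T\widetilde BT^\top$. Then $B'$ has unit diagonal, its entries are close to one, and $B'\succeq(b/2)I$.

The rows used to define $T$ give pure nodes. An unreplaced row $e_1$ is a positive combination of $e_1+\delta v$ and $e_2$, so it stays nonnegative. A bulk row satisfies
$$x_i'=x_i-\delta x_{i1}v+O(c_0|\delta|),\qquad \pi_i'=\pi_i-\delta\pi_{i1}v+O(c_0|\delta|).$$
For type $k$, both $\pi_i$ and $\pi_i'$ are within $O(c_0)$ of $(e_k+\mathbf 1)/(K+1)$. This gives positivity and (A3), and shows that the first coordinate is the largest for type 1. Taking $c_0$ small and then $c_1$ large completes the proof. ∎

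We now define the *shifted model*. For a small $\tau>0$, put
$$\phi=b\tau,\qquad s=\frac{\phi}{1-\phi m}\in[\phi,2\phi],\qquad \widetilde X=X+\phi\,\rho\,\ell^\top B^{-1}.$$
Using $\phi\widetilde BB^{-1}\ell=s\ell$ and $\mathbf 1=X\ell+\rho$, expansion gives
$$XBX^\top+s\mathbf 1\mathbf 1^\top=\widetilde X\widetilde B\widetilde X^\top+\phi\rho\rho^\top.\tag{4}$$
Lemma A.1 applies with $\delta=-\tau/4$. Define
$$p'=p-\kappa s,\qquad \Omega'=\frac{\vartheta^2}{1+2\vartheta^2s}\,X'B'X'^\top .$$
We have $1-2p'=(1-2p)(1+2\vartheta^2s)$. So for $\tau$ below a constant, (A1) holds and the budget of $p'$ lies in $[\varepsilon_n,2\varepsilon_n]$. By (4), the shifted model has off-diagonal mean
$$Q'=Q-\kappa\phi\,\rho\rho^\top.\tag{5}$$
Finally, $[\widetilde X,\mathbf 1]=[X,\mathbf 1](I+O(\tau))$. Hence (3) also holds for the shifted model.

### A.3 Controlling the divergence between the induced distributions

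Let $\mathcal A=\{1\}$, and draw the $u_i$ independently and uniformly from $[-1,1]$. Let $\mathbb P$ and $\mathbb P'$ be the resulting mixture laws of $Y$ under $Q$ and $Q'$.

**Lemma A.2.** With $J=\sqrt n\,\eta\min\{1,\eta/\mathrm{err}_n\}$, we have $\|\mathbb P-\mathbb P'\|_{\rm TV}\lesssim\kappa\phi(J^2+J)$.

*Proof.* Fix a test $F(Y)\in[0,1]$. Its expectation $f$ is a multi-affine function of the edge probabilities. We evaluate $f$ at $Q^t=Q-t\kappa\rho\rho^\top$ for $0\le t\le\phi$. These probabilities are bounded away from 0 and 1.

For a set $E$ of pairs,
$$\partial_Ef=\mathbb E_{Q^t}\Big[F\prod_{\{i,j\}\in E}\frac{Y_{ij}-Q^t_{ij}}{Q^t_{ij}(1-Q^t_{ij})}\Big].$$
The products for different sets $E$ are orthogonal. Bessel's inequality gives, for every $u$,
$$\sum_{1\le|E|\le3}(\partial_Ef)^2\le C.\tag{6}$$
Differentiating along the path,
$$\frac d{dt}\mathbb E_uf(Q^t)=-\kappa\eta^2\sum_{i<j}\mathbb E_u[u_iu_j\partial_{ij}f]+\frac{\kappa\eta}2\sum_j\mathbb E_u[u_j\partial_{1j}f],\tag{7}$$
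where $i,j$ range over the bulk. By (6) and Cauchy–Schwarz, the two sums are $O(n)$ and $O(\sqrt n)$.

For a second bound, use the identity $\mathbb E[u_jG(u_j)]=\mathbb E[\nu_jG'(u_j)]$, where $\nu_j=(1-u_j^2)/2$. For a bulk node $j$ and any $l\ne j$,
$$\frac{\partial Q^t_{jl}}{\partial u_j}=-\kappa\eta\,(b\,v^\top x_l+t\rho_l)=:d_l,\qquad |d_l|\lesssim\kappa\beta\eta=\frac{\eta}{\sqrt n\,\mathrm{err}_n}.$$
The quantity $d_l$ depends on $u$ only through $u_l$. Also, $\partial_{ij}f$ does not depend on $Q^t_{ij}$. Therefore
$$\mathbb E_u[u_iu_j\partial_{ij}f]=\sum_{k,l\notin\{i,j\}}\mathbb E_u[\nu_i\nu_jd_kd_l\,\partial_{ki}\partial_{ij}\partial_{jl}f],$$
$$\mathbb E_u[u_j\partial_{1j}f]=\sum_{l\notin\{1,j\}}\mathbb E_u[\nu_jd_l\,\partial_{1j}\partial_{jl}f].$$
After summation over $i$ and $j$, these have at most $n^4$ and $n^2$ terms. Each set of pairs occurs at most three times. By (6) and Cauchy–Schwarz, the two sums in (7) are $O(n\eta^2/\mathrm{err}_n^2)$ and $O(\sqrt n\,\eta/\mathrm{err}_n)$. Take the better bound for each sum and integrate over $t$. ∎

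Take $\eta=C_2h$, with $C_2$ large enough that (3) gives (A4) in both models for regular $u$. Require $h_0\le c_0/C_2$. Then $J\asymp\sqrt n\,g$. For a small constant $c_2$, choose
$$\tau=c_2\min\{1,\psi_n\},\qquad\text{so that}\qquad \kappa\phi=c_0c_2\min\{\kappa\beta,\ 1/(ng^2)\}.$$
Since $\kappa\beta\le1$ and $J\le1+J^2$, Lemma A.2 gives $\|\mathbb P-\mathbb P'\|_{\rm TV}\le1/4$. Irregular $u$ has probability $o(1)$, and $p-p'\ge\kappa\phi$. Le Cam's two-point argument now proves the claim about $\widehat p$.

Under either prior, $\chi$ is an average of order $n$ independent bounded variables. Its two means differ by at least $c\tau$, by Lemma A.1. Suppose $\tau\ge C/\sqrt n$. By Chebyshev's inequality, $\chi$ lies within a quarter of this gap of its mean with probability at least $0.99$. Thresholding $\chi(\widehat\Pi)$ at the midpoint is a test between $\mathbb P$ and $\mathbb P'$, and its two error probabilities sum to at least $3/4$. It follows that $\mathcal R(h)\gtrsim\tau$.

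If $\tau<C/\sqrt n$, the same conclusion follows from the next bound, because $\mathrm{err}_n\ge n^{-1/2}$.

### A.4 The term that remains when the budget is known

Take $|\mathcal A|=\lfloor n/2\rfloor$, $\eta=c_0$ and a fixed regular $u$. Put $\delta=c_3\min\{1,\mathrm{err}_n\sqrt{\log n}\}$ for a small constant $c_3$. For $j\in\mathcal A$, alternative $j$ replaces $x_j$ by $e_1+\delta v$ and keeps the budget. By Lemma A.1 and (3), every alternative lies in $\mathcal Q(h_0)$ and lowers $\chi$ by at least $c\delta$.

Alternative $j$ changes only the pairs containing $j$, each by $O(\kappa\beta\delta)$. Its likelihood ratio $R_j$ therefore satisfies, under the null,
$$\mathbb ER_j^2\le\exp(C\delta^2/\mathrm{err}_n^2)\le\sqrt n.$$
Two different alternatives share only one changed pair, so $\mathbb ER_jR_{j'}\le1+C(\log n)/n$. Thus the uniform mixture of the alternatives has chi-square divergence $o(1)$ from the null. This gives $\mathcal R(h)\gtrsim\delta$ and completes the proof of Theorem 2.1. ∎

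### A.5 Proof of Theorem 4.1

Let $\mathcal A$ be the last $\lfloor n/2\rfloor$ nodes, let $\eta=0$, and let $\tau$ be a small constant. Now
$$\|Xy+y_0\mathbf 1\|^2\gtrsim n\big(\|y+y_0\ell\|^2+(y_1+y_0)^2\big)\gtrsim n(\|y\|^2+y_0^2),$$
because $\ell_1=3/2$. After decreasing $h_0$ if necessary, the original and shifted triples both lie in $\mathcal Q(h_0)$. Lemma A.1 gives $\mathcal L(\Pi,\Pi')\ge c$.

By (5), $Q-Q'$ equals $\kappa\phi/4$ on $\mathcal A\times\mathcal A$ and vanishes elsewhere. The pairs inside $\mathcal A$ are exactly those flipped by nodes of $\mathcal A$. On these pairs, $\Omega'$ takes a constant value $\Omega_0\le1/4$.

In the shifted model, let the nodes outside $\mathcal A$ flip with probability $p'$. Let the nodes of $\mathcal A$ flip with probability
$$p''=p'+\frac{\kappa\phi}{4(1-2\Omega_0)}\in[p',p].$$
The mean of $Y$ is then exactly $Q$ off the diagonal, so the two laws agree. ∎

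## Appendix B. Analysis of Algorithm 1

We treat Sections 3 and 4 together. In both,
$$Z_{ij}=a_i(1-2\Omega_{ij})+W_{ij}\qquad(i\ne j),$$
where $a_i=\tanh(\varepsilon^{(i)}/2)$. The vectors $(W_{ij},W_{ji})$ are centered, bounded and independent over unordered pairs. We set $W_{ii}=0$.

Put $\bar a=\tanh(\varepsilon_n/2)$ and $D=\mathrm{diag}(a_i/\bar a)$, so that $I\preceq D\preceq2I$. Let $q_*$ be the mean of $a_i$ over $I_1$, and let $w^*=a/q_*$. With a common budget, $q_*=1-2p$ and $w^*=\mathbf 1$.

Let $P=\Theta\Pi/\vartheta$. Its rows have norm $\asymp1$ and its singular values are $\asymp\sqrt n$. Write $P_r$ and $D_r$ for the restrictions to $I_r$. Off the diagonal,
$$\mathbb EZ=\bar aD\mathbf 1\mathbf 1^\top-2\kappa DPBP^\top .$$
We assume throughout that $\mathrm{err}_n$ is below a small constant and that $h>0$. Otherwise the risk bounds are trivial.

Besides Hoeffding's inequality, we use three published results.

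- **Norm bound** [11, Theorem 4.4.5]. An $n\times n$ matrix with independent, centered, bounded entries has norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$. We apply this to the two triangles of $W$.
- **Matrix Chernoff bound** [10, Theorem 1.1]. Suppose independent positive semidefinite $k\times k$ matrices have norms at most $R$ and expectations summing to $I/4$. Their sum is at least $I/8$ with probability at least $1-ke^{-1/(32R)}$.
- **Successive projection** [4, Theorem 3]. Suppose some points lie in the convex hull of the columns of an invertible $K\times K$ matrix $F$ and include every column. Perturb each point by at most $\xi\le c\,\sigma_K(F)/\mathrm{cond}(F)^2$. The algorithm then selects, for each column, a perturbed point within $C\,\mathrm{cond}(F)^2\xi$ of it.

### B.1 Splitting and the pilot subspaces

**Lemma B.1.** With probability $1-Ce^{-cn}$, we have $\|W\|\lesssim\sqrt n$, every $P_r$ has singular values $\asymp\sqrt n$, and both $V=V_1$ and $V=V_4$ satisfy
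$$\kappa\|BP_3^\top(I-VV^\top)\|\lesssim1,\qquad \sigma_K(P_3^\top D_3V)\gtrsim\sqrt n.\tag{8}$$
With probability $1-Ce^{-cnh^2}$, we also have $\mathrm{dist}(\mathbf 1,\mathrm{col}P_r)\gtrsim h\sqrt n$ for every $r$.

*Proof.* An orthonormal basis $\Xi$ of $\mathrm{col}P$ has rows of norm $O(n^{-1/2})$. The matrix Chernoff bound, applied to the outer products of these rows, gives the claim about the singular values of $P_r$.

The vector $y=\mathbf 1-\Xi\Xi^\top\mathbf 1$ has bounded entries and norm at least $h\sqrt n$. So the rows of the orthonormal matrix $[\Xi,\,y/\|y\|]$ have squared norm $O(1/(nh^2))$. The same bound shows that restriction to $I_r$ keeps an eighth of the squared norm of every vector in its span. This gives the distance claim.

For $r\in\{1,4\}$, removing the row means from $Z_{r3}$ leaves a matrix of rank at most $K$, plus noise of norm at most $\|W\|$. Optimality of the truncated singular value decomposition gives
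$$\|2\kappa D_rP_rBP_3^\top(I-V_rV_r^\top)\|\le2\|W\|.$$
This proves the first part of (8), and hence $\|P_3^\top(I-VV^\top)\|\lesssim\sqrt n\,\mathrm{err}_n$. Thus
$$P_3^\top D_3VV^\top P_3=P_3^\top D_3P_3+O(n\,\mathrm{err}_n)$$
has smallest singular value $\gtrsim n$. The second part of (8) follows from $\|V^\top P_3\|\lesssim\sqrt n$. ∎

### B.2 Estimation of the flip probability

**Lemma B.2.** Let $1\le t\le c/\psi_n$. With probability $1-Ce^{-t^2}-Ce^{-cnh^2}$,
$$\sigma_{K+1}(L_1^\top D_1[P_1,\mathbf 1])\gtrsim g\sqrt n,\qquad \sigma_{K+1}(L_2^\top[P_2,\mathbf 1])\gtrsim g\sqrt n .$$

*Proof.* We prove the first bound. The second is the same with the identity in place of $D_1$.

By (8), the matrix $-2\kappa BP_3^\top D_3V_4$ has a right inverse $H$ with $\|H\|\lesssim\mathrm{err}_n$. Hence $\mathrm{col}L_1$ contains $\mathbf 1$ and the columns of $P_1+N$, where
$$N=W_{31}^\top V_4H,\qquad\|N\|\lesssim\sqrt n\,\mathrm{err}_n.$$
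Let $\mathsf P$ be the orthogonal projection away from $\mathrm{col}P_1$, in the inner product defined by $D_1$. Put $y=\mathsf P\mathbf 1$, so that $\|y\|\gtrsim h\sqrt n$. Given the partition, $W_{31}$ is independent of $V_4H$. Hoeffding's inequality gives, with probability $1-Ce^{-t^2}$,
$$\|y^\top D_1N\|\lesssim t\,\mathrm{err}_n\|y\|.$$
This is a small multiple of $\|y\|^2$, since $t\,\mathrm{err}_n/\sqrt n=t\psi_ng^2\le ch$.

Define
$$\xi=\big(P_1^\top D_1(P_1+N)\big)^{-1}P_1^\top D_1\mathbf 1,\qquad z=\mathbf 1-(P_1+N)\xi .$$
Then $\|\xi\|\lesssim1$, $z\in\mathrm{col}L_1$ and $P_1^\top D_1z=0$. Thus $z=\mathsf Pz=y-\mathsf PN\xi$, and
$$\|z\|\lesssim\|y\|+\sqrt n\,\mathrm{err}_n,\qquad z^\top D_1\mathbf 1=y^\top D_1y-y^\top D_1N\xi\gtrsim\|y\|^2 .$$
For any $x=P_1\gamma+\gamma_0\mathbf 1$, it follows that
$$\|L_1^\top D_1x\|\ge|z^\top D_1x|/\|z\|\gtrsim g\sqrt n\,|\gamma_0|.$$
Testing against $(P_1+N)\gamma$ in place of $z$ gives $\|L_1^\top D_1x\|\ge\sqrt n(c\|\gamma\|-C|\gamma_0|)$. Since $g\le1$, the two bounds together prove the lemma. ∎

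**Lemma B.3.** For $t\ge1$, put $\zeta=t+\sqrt n\,\|L_1^\top(w^\circ-w^*_{I_1})\|$. With probability $1-Ce^{-t^2}-Ce^{-cnh^2}$,
$$\min\Big\{1,\frac{|\widehat q-q_*|}{\kappa\beta}\Big\}\lesssim\zeta\psi_n .$$

*Proof.* The claim is trivial if $t\psi_n>c$. Otherwise, write the matrix in Step 4 as $F(q)+E(q)$, where
$$F(q)=L_1^\top D_1[P_1,\mathbf 1]\begin{pmatrix}-2\kappa B&0\\0&\bar a(1-q/q_*)\end{pmatrix}[P_2,\mathbf 1]^\top L_2,$$
$$E(q)=L_1^\top\big(W_{12}-q(w^\circ-w^*_{I_1})\mathbf 1^\top\big)L_2 .$$
The matrices $L_1,L_2$ have at most $K+2$ columns. Given the partition, they are independent of $W_{12}$. Hoeffding's inequality gives $\sup_{0\le q\le1}\|E(q)\|\lesssim\zeta$ with probability $1-Ce^{-t^2}$.

Since $q_*\asymp\bar a$, Lemma B.2 gives
$$ng^2\min\{\kappa\beta,|q-q_*|\}\lesssim\sigma_{K+1}(F(q))\lesssim n|q-q_*|.$$
Some grid point is within $1/n$ of $q_*$. Comparing $\widehat q$ with that point through Weyl's inequality yields $\sigma_{K+1}(F(\widehat q))\lesssim\zeta$. Divide by $ng^2\kappa\beta=1/\psi_n$. ∎

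**Proof of Theorem 3.2.** With a common budget, $\zeta=t$. For $t\psi_n$ small, the minimum in Lemma B.3 is less than one. So $|\widehat q-q_*|\lesssim t\psi_n\kappa\beta=t/(ng^2)$. ∎

### B.3 Estimation of the membership profiles

**Lemma B.4.** With probability $1-C/n$, Steps 5–8 satisfy the following for all $\widehat q\in[0,1]$ and all weights $w$ simultaneously:
$$\mathcal L(\widehat\Pi,\Pi)\lesssim\min\{1,\alpha\},\qquad \alpha=\mathrm{err}_n\sqrt{\log n}+\frac{\Delta}{\kappa\beta},\qquad \Delta=|\widehat q-q_*|+\|w-w^*\|_\infty .$$

*Proof.* Since $\mathcal L\le2$, we may assume that $\alpha$ is small. Put $\kappa_*=2q_*\vartheta^2\asymp\kappa$. Then
$$M=\kappa_*PBP^\top-\mathrm{diag}(w^*)^{-1}W+E,$$
where the entries of $E$ are $O(\Delta)$ off the diagonal and $O(1)$ on it.

In Step 5, the row $W_{i,I_3}$ is independent of the matrix $V_r$ applied to it. With probability $1-C/n$, we have $\|W_{i,I_3}V_r\|\lesssim\sqrt{\log n}$ for every $i$. The rest of the argument is deterministic. By (8),
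$$\widehat X=\kappa_*PBP_3^\top+N,\qquad\max_i\|N_{i*}\|\lesssim\sqrt{\log n}+\Delta\sqrt n=\alpha\kappa\beta\sqrt n .$$
The first term has $K$th singular value $\gtrsim\kappa\beta n$, and so does $\widehat X$. Let $\widehat\Xi\Sigma R^\top$ be the rank $K$ truncated singular value decomposition of $\widehat X$. For some $K\times K$ matrix $H$,
$$\widehat\Xi=\widehat XR\Sigma^{-1}=PH+NR\Sigma^{-1}.$$
The rows of the last term have norm $O(\alpha/\sqrt n)$. Since $\widehat\Xi$ is orthonormal, the singular values of $H$ are $\asymp n^{-1/2}$. Hence
$$\widehat\Xi=\widehat PH,\qquad\max_i\|\widehat P_{i*}-P_{i*}\|\lesssim\alpha .$$
We have $\widehat P^+P=I+O(\alpha)$ and $\|M-\kappa_*PBP^\top\|\lesssim\alpha\kappa n$. Therefore
$$\widehat S=\kappa_*\widehat P\widehat B\widehat P^\top,\qquad\widehat B=B+O(\alpha).$$

The vector $\gamma=BP^\top\mathbf 1/n$ has entries $\asymp1$, and $(\widehat S\mathbf 1)_i=n\kappa_*(P_{i*}\gamma+O(\alpha))$. The points $P_{i*}/(P_{i*}\gamma)$ lie in the simplex with vertices $e_k^\top/\gamma_k$, and pure nodes attain every vertex. The inputs to Step 7 are $O(\alpha)$ perturbations of these points, multiplied by the well-conditioned matrix $H/(n\kappa_*)$.

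The successive projection guarantee now gives, after relabeling,
$$\widehat P_{i_k*}=s_k(e_k^\top+O(\alpha)),\qquad s_k\asymp1 .$$
As $B_{kk}=1$, we get $\widehat S_{i_ki_k}=\kappa_*s_k^2(1+O(\alpha))$. The basis in Step 8 is therefore $\kappa_*^{-1/2}(e_k^\top+O(\alpha))H$. The coefficient vector of node $i$ is $\kappa_*^{1/2}(P_{i*}+O(\alpha))$. Truncation and normalization give $\|\widehat\pi_i-\pi_i\|_1\lesssim\alpha$. ∎

**Proof of Theorem 3.1.** Here $\zeta=t$ and $w=w^*$. Note that $e^{-cnh^2}\lesssim1/(nh^2)\le\psi_n$. Integrating the tail bound in Lemma B.3 therefore gives
$$\mathbb E\min\{1,|\widehat q-q_*|/(\kappa\beta)\}\lesssim\psi_n .$$
Now apply Lemma B.4. Its failure probability $C/n$ is $O(\mathrm{err}_n)$. ∎

### B.4 The weights for personal budgets

**Lemma B.5.** Suppose $\varepsilon_n\ge1/c_1$. Condition on a partition with $|I_1|\asymp n$, and fix $I\supseteq I_1$. Let $w^I$ be the weights obtained from (2). For each fixed unit vector $f$, with probability $1-O(n^{-3})$,
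$$|f^\top(w^I-w^*_I)|\lesssim\sqrt{(\log n)/n}.$$

*Proof.* Restrict all matrices to $I$, and put $D_a=\mathrm{diag}(a)$, whose entries are now $\asymp1$. Equation (2) reads $G\omega=0$, with $G=\mathrm{diag}(Z\mathbf 1)-Z^\top$. A nonzero solution exists because $\mathbf 1^\top G=0$. Decompose
$$G=G_0D_a+E,\qquad E=\mathrm{diag}(W\mathbf 1)-W^\top .$$
Here $G_0$ is the graph Laplacian with weights $1-2\Omega_{ij}\ge1/2$, so its spectral gap is at least $|I|/2$. With the stated probability,
$$\|E\|\lesssim\sqrt{n\log n},\qquad\|ED_a^{-1}\mathbf 1\|\lesssim\sqrt n\,\|W\|\lesssim n.$$
The spectral gap rules out $D_a\omega\perp\mathbf 1$. We may therefore scale $\omega$ so that $D_a\omega=\mathbf 1+x$ with $x\perp\mathbf 1$. Then
$$x=-G_0^+ED_a^{-1}\mathbf 1-G_0^+ED_a^{-1}x .$$
This gives $\|x\|\lesssim1$, so the last term has norm $O(\sqrt{(\log n)/n})$.

Put $f'=G_0^+f$, so that $\|f'\|\lesssim1/n$. Then
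$$f^\top G_0^+ED_a^{-1}\mathbf 1=\sum_{i\ne j}W_{ij}a_i^{-1}(f_i'-f_j').$$
The squared coefficients sum to $O(1/n)$. Hoeffding's inequality gives $|f^\top x|\lesssim\sqrt{(\log n)/n}$, with a further failure probability of at most $n^{-5}$. A union bound over coordinate vectors gives the same bound for $\|x\|_\infty$.

Now $1/\omega_i=a_i-a_ix_i+O(x_i^2)$. The vector of remainders has norm $O(\|x\|_\infty\|x\|)$. So the claimed bound holds for the vector $(1/\omega_i-a_i)_{i\in I}$. Taking $f$ proportional to the indicator of $I_1$ shows that the mean of $1/\omega_i$ over $I_1$ is $q_*+O(\sqrt{\log n}/n)$. Dividing by this mean proves the lemma. ∎

**Proof of Theorem 4.2.** Given the partition, $w^\circ$ uses only pairs inside $I_1$, so it is independent of $L_1$. Apply Lemma B.5 to the columns of $L_1$. Lemma B.3 with $t=\sqrt{\log n}$ then has $\zeta\lesssim\sqrt{\log n}$.

Next apply Lemma B.5 with $I=[n]$ to the coordinate vectors. This gives
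$$\|w-w^*\|_\infty/(\kappa\beta)\lesssim\mathrm{err}_n\sqrt{\log n}.$$
Lemma B.4 now gives the stated loss bound outside an event of probability $O(1/n+e^{-cnh^2})=O(\mathrm{err}_n+\psi_n)$. ∎
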